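\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\qset}{\mathcal{S}}
\newcommand{\aLow}{a_{\min}}
\newcommand{\aUp}{a_{\max}}
\newcommand{\Tcon}{T_{\textup{con}}}
\newcommand{\xave}{x_{\textup{ave}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Continuous-time quantized consensus: a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits a theorem of Frasca, which states that Krasovskii solutions of a quantized consensus dynamics agree in finite time, up to the quantizer precision, whenever the graph of persistent interactions has a globally reachable node. In this generality the statement is false: it fails for three agents with symmetric periodic interactions. We prove the same conclusion, for the same quantizers and weight bounds, under two conditions on the instantaneous graphs: a one-sided balance condition on cuts, and weak connectivity for an infinite total time. These conditions cover every time-invariant topology with a globally reachable node. The proof rests on one piecewise linear Lyapunov function, which also bounds the convergence time when a fixed node is always globally reachable. Under the cut condition, we then characterize the networks that reach quantized consensus for every quantizer and every solution.
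\end{abstract}

\section{Introduction}

In linear consensus dynamics, connectivity may be accumulated over time. Consensus follows if the interactions integrated over windows of fixed length are sufficiently connected~\cite{Moreau}. If the interactions are cut-balanced, it is enough that the edges with divergent total weight form a connected graph~\cite{HT}.

When the agents exchange quantized states, the vector field is discontinuous and generalized solutions are needed. Ceragioli, De Persis and Frasca~\cite{CDF} studied Krasovskii solutions for uniform quantizers and fixed average-preserving networks. Frasca~\cite[Theorem~1]{Frasca} then stated that, for general monotone quantizers and time-varying directed networks, all Krasovskii solutions reach quantized consensus in finite time if the graph of persistent interactions has a globally reachable node. The argument there follows the agents through the quantization intervals, one agent and one interval at a time.

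For constant weights and a globally reachable node, asymptotic convergence was later studied by Liu, Lu and Chen~\cite{LLC} for strictly increasing discontinuous couplings, and by Wei, Yi, Sandberg and Johansson~\cite[Theorem~3.4]{WYSJ} for monotone couplings that include quantizers. The latter proof uses a Perron vector, three nonsmooth Lyapunov functions and an invariance principle for differential inclusions.\footnote{Statement numbers refer to the arXiv versions of the cited papers. Our comparison is with~\cite{WYSJ}. We have not checked the full text of the related journal article~\cite{WYSJjournal}, and we claim no priority for the observation that the statement in~\cite{Frasca} fails.}

\subsection*{Statement of contributions}
Our aim is a simple proof of finite-time quantized consensus. No proof of \cite[Theorem~1]{Frasca} at its stated strength is possible, because Example~\ref{ex:three} disproves it. We therefore change its connectivity hypothesis, while keeping its conclusion and its classes of quantizers, weights and solutions. Our convergence results use a cut condition, Assumption~\ref{ass:cut}, which holds if a fixed node is always globally reachable and also if the network is cut-balanced. Under this assumption we prove the following.
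\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\begin{enumerate}
\item Quantized consensus is reached in finite time if the graph is weakly connected for an infinite total time (Theorem~\ref{th:main}). This contains the statement of~\cite{Frasca} for time-invariant topologies with time-varying weights, and it recovers the time bound stated there for that case.
\item Quantized consensus is reached in finite time, for all quantizers and solutions, if and only if every two agents share a weakly connected component for an infinite total time (Theorem~\ref{th:iff}).
\item All solutions converge. With the connectivity hypothesis of~\cite{Frasca}, $N$ agents and a uniform quantizer of step $\Delta$, the final disagreement is at most $(N-1)\Delta$, and this value can occur (Corollary~\ref{cor:uniform}).
\end{enumerate}
Example~\ref{ex:four} shows that the cut condition cannot be dropped from any of these results.

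The proof of Theorem~\ref{th:main} uses no induction, no invariance principle and no separate treatment of sliding solutions. Its starting point is due to Hendrickx and Tsitsiklis~\cite[Lemma~2]{HT}, who analyze linear cut-balanced systems by sorting the states, weighting them geometrically and summing by parts over cuts. We add two observations. First, the states and their convexified quantized values can be sorted simultaneously. Second, truncating the sorted states at the state of one distinguished agent extends the computation to graphs that are not cut-balanced.

\section{Mathematical tools: Graphs and quantizers}

Consider a directed graph on a finite node set. An edge $(i,j)$ \emph{leaves} a set $U$ of nodes if $i\in U$ and $j\notin U$, and it \emph{enters} $U$ if $i\notin U$ and $j\in U$. A node is \emph{globally reachable} if there is a directed path to it from every other node. Two nodes are \emph{linked} if they coincide or are joined by a path when directions are ignored. The graph is \emph{weakly connected} if every two nodes are linked.

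A \emph{quantizer} is a non-decreasing map $q:\real\to\qset$, where $\qset\subset\real$ has no limit point. It takes finitely many values on each bounded interval. Hence it is constant immediately to the left and immediately to the right of each $\xi\in\real$, with values $q(\xi^-),q(\xi^+)\in\qset$. Its Krasovskii regularization~\cite{Hajek} is
$$\K q(\xi)=\bigcap_{\varepsilon>0}\overline{\textup{co}}\;q\big((\xi-\varepsilon,\xi+\varepsilon)\big)=[q(\xi^-),q(\xi^+)].$$
This set-valued map is monotone:
\begin{equation}\label{eq:monotone}
\xi<\eta,\quad u\in\K q(\xi),\quad v\in\K q(\eta)\qquad\Longrightarrow\qquad u\le v.
\end{equation}

We write $|J|$ for the Lebesgue measure of $J\subset\real$. We shall use the following elementary \emph{coincidence property}: two locally absolutely continuous functions have the same derivative at almost every time at which they have the same value. Indeed, a zero of their difference at which the derivative exists and is nonzero is an isolated zero, and there are only countably many of these.

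\section{Problem statement and main result}

Let $I=\{1,\dots,N\}$ with $N\ge2$, and let $a_{ij}:[0,\infty)\to\{0\}\cup[\aLow,\aUp]$ be measurable, with $0<\aLow\le\aUp$ and $a_{ii}=0$. The graph $\G(t)$ on $I$ has the edge $(i,j)$ when $a_{ij}(t)>0$. The graph $\G_\infty$ has the edge $(i,j)$ when $\int_0^\infty a_{ij}(t)\,dt=\infty$. Given a quantizer $q$, the dynamics is
$$\dot x_i=\sum_{j\in I}a_{ij}(t)\big(q(x_j)-q(x_i)\big),\qquad i\in I.$$
A \emph{solution} always means a complete Krasovskii solution. Explicitly, it is a locally absolutely continuous $x:[0,\infty)\to\real^I$ such that, for almost every $t$, there is $z=z(t)\in\real^I$ with
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j\in I}a_{ij}(t)(z_j-z_i),\qquad z_i\in\K q(x_i(t)),\qquad i\in I.
\end{equation}
A solution \emph{reaches quantized consensus} if there are $\Tcon\ge0$ and $s^*\in\qset$ such that
\begin{equation}\label{eq:consensus}
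s^*\in\K q(x_i(t))\qquad\text{for all $i\in I$ and all $t\ge\Tcon$.}
\end{equation}

Theorem~1 of~\cite{Frasca} asserts~\eqref{eq:consensus} for every solution if $\G_\infty$ has a globally reachable node. The next example shows that even strong connectivity of $\G_\infty$ is not enough.

\begin{example}[Persistent connectivity without consensus]\label{ex:three}
Let $N=3$ and $q(\xi)=\lfloor\xi+\frac12\rfloor$. For $k=0,1,2,\dots$, let the only nonzero weights be
$$a_{12}=a_{21}=1\ \text{ on }[2k,2k+1),\qquad a_{23}=a_{32}=1\ \text{ on }[2k+1,2k+2).$$
Then $\G_\infty$ is strongly connected. At $\bar x=(0,\frac12,1)$ we have
$$\K q(\bar x_1)=\{0\},\qquad \K q(\bar x_2)=[0,1],\qquad \K q(\bar x_3)=\{1\}.$$
The constant function $x(t)=\bar x$ satisfies~\eqref{eq:dyn}, with $z=(0,0,1)$ on the intervals of the first kind and $z=(0,1,1)$ on the others. It violates~\eqref{eq:consensus}.

The failure does not depend on a special choice of solution or initial point. In the ball $\|x-\bar x\|_1<\frac12$ we have $z_1=0$ and $z_3=1$, so agent~2 can only move towards $\frac12$. Thus, almost everywhere while a solution is in this ball,
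$$\tfrac{d}{dt}\big|x_2-\tfrac12\big|=-|\dot x_2|=-|\dot x_1|-|\dot x_3|.$$
Hence $\|x-\bar x\|_1$ does not increase, and no solution starting in the ball reaches quantized consensus.\qed
\end{example}

The gap in~\cite{Frasca} is in the derivation of its inequality~(5). That step needs an edge from a lowest agent to an agent on a discontinuity, and a path from the latter to a higher agent, to be active \emph{at the same time}. Connectivity of $\G_\infty$ does not ensure this. Example~\ref{ex:three} also disproves Corollaries~2 and~3 of~\cite{Frasca}, and the extension to connectivity over fixed time windows proposed in its last section.

We shall work under the following condition on the instantaneous graphs.

\begin{assumption}[Cut condition]\label{ass:cut}
There is an agent $r\in I$ such that, for almost every $t$, every set $U\subset I\setminus\{r\}$ that is entered by an edge of $\G(t)$ is also left by an edge of $\G(t)$.
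\end{assumption}

The assumption holds if $r$ is globally reachable in $\G(t)$ for almost every $t$, since then every nonempty $U\subset I\setminus\{r\}$ is left by an edge. It also holds, with any $r$, for cut-balanced networks~\cite{HT}, in which the weight entering any set is at most a constant times the weight leaving it. Symmetric networks are a special case.

\begin{theorem}[Finite-time quantized consensus]\label{th:main}
Let Assumption~\ref{ass:cut} hold, and suppose that the set $J$ of times at which $\G(t)$ is weakly connected has infinite measure. Then, for every quantizer, every solution reaches quantized consensus. In particular, this is the case if a fixed node is globally reachable in $\G(t)$ for almost every $t$.
\end{theorem}

Given a solution, let $y_1(t)\le\dots\le y_N(t)$ be its components in increasing order. Put $\kappa=N\aUp/\aLow\ge2$ and define
$$V_-=\sum_{k=1}^N\kappa^{N-k}\min\{y_k,x_r\},\qquad
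V_+=\sum_{k=1}^N\kappa^{k-1}\max\{y_k,x_r\},\qquad W=V_+-V_-.$$
The two sums have the same total weight, which is at most $2\kappa^{N-1}$. Therefore
\begin{equation}\label{eq:Wbounds}
0\le W\le2\kappa^{N-1}(y_N-y_1).
\end{equation}

\begin{lemma}[Lyapunov inequality]\label{lem:W}
Under Assumption~\ref{ass:cut}, $y_1$ is non-decreasing and $y_N$ is non-increasing. Moreover, for almost every $t$,
\begin{equation}\label{eq:Wdot}
\dot W\le-\aLow|z_i-z_j|\qquad\text{whenever $i$ and $j$ are linked in $\G(t)$.}
\end{equation}
In particular, $\dot W\le0$ almost everywhere.
\end{lemma}

\begin{proof}
The functions $x_i$, $y_k$, $\min\{y_k,x_r\}$ and $\max\{y_k,x_r\}$ are Lipschitz functions of $x$, so they are locally absolutely continuous in time. Fix a time at which~\eqref{eq:dyn} and the cut condition hold, all these functions are differentiable, and any two of them with equal values have equal derivatives. By the coincidence property, almost every time qualifies.

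Renumber the agents by increasing $x_i$, breaking ties by increasing $z_i$, and keep the name $r$ for the distinguished agent. By~\eqref{eq:monotone},
$$x_1\le\dots\le x_N\qquad\text{and}\qquad z_1\le\dots\le z_N.$$
Thus $\dot y_1=\dot x_1\ge0$ and $\dot y_N=\dot x_N\le0$, which proves the first claim.

The derivative of $\min\{y_k,x_r\}$ is $\dot x_{\min\{k,r\}}$. Hence $\dot V_-=\sum_iw_i\dot x_i$, where
$$w_i=\kappa^{N-i}\ \ (i<r),\qquad w_r=\sum_{k=r}^N\kappa^{N-k},\qquad w_i=0\ \ (i>r).$$
Substitute~\eqref{eq:dyn} and expand each difference $z_j-z_i$ in the gaps $g_p=z_{p+1}-z_p\ge0$. This gives
$$\dot V_-=\sum_{p=1}^{N-1}c_pg_p,\qquad c_p=\sum_{i\le p<j}(w_ia_{ij}-w_ja_{ji}).$$
Let $P$ be the set of those $p$ for which some edge enters or leaves $\{1,\dots,p\}$. If $p\notin P$, then $c_p=0$. If $p\ge r$, then $c_p\ge0$ because $w_j=0$ for $j>p$. If $p\in P$ and $p<r$, then some edge leaves $\{1,\dots,p\}$ by Assumption~\ref{ass:cut}, and so
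$$c_p\ge\aLow\kappa^{N-p}-p\,\aUp\sum_{j>p}w_j
=\aLow\kappa^{N-p}-p\,\aUp\frac{\kappa^{N-p}-1}{\kappa-1}\ge\aLow.$$
The last step uses $p\,\aUp\le(N-1)\aUp\le(\kappa-1)\aLow$. We have proved the first of the inequalities
$$\dot V_-\ge\aLow\sum_{p\in P,\ p<r}g_p,\qquad\qquad
-\dot V_+\ge\aLow\sum_{p\in P,\ p\ge r}g_p.$$
The second is the same computation for $(-x,-z)$ with the numbering reversed. Adding them gives $\dot W\le-\aLow\sum_{p\in P}g_p$. If $i<j$ are linked, then $P$ contains $i,\dots,j-1$, and these gaps add up to $z_j-z_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $m(t)=q(y_1(t)^+)$ and $M(t)=q(y_N(t)^-)$. If $M(T)\le m(T)$ for some $T$, then the monotonicity of $y_1$ and $y_N$ gives
$$q(x_i(t)^-)\le M(T)\le m(T)\le q(x_i(t)^+)\qquad\text{for all $i\in I$ and $t\ge T$.}$$
This is~\eqref{eq:consensus} with $\Tcon=T$ and $s^*=m(T)$.

It remains to find such a $T$. The states stay in $[y_1(0),y_N(0)]$, so $m$ and $M$ take values in a finite subset of $\qset$. Let $\delta>0$ be a lower bound on the distances between distinct points of this subset. Suppose that $m<M$ on an interval $[0,T)$. Almost everywhere on it we have $\max_iz_i-\min_iz_i\ge M-m\ge\delta$. Integrating~\eqref{eq:Wdot} yields
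\begin{equation}\label{eq:time}
\aLow\,\delta\,\big|J\cap[0,T]\big|\le W(0)-W(T)\le W(0).
\end{equation}
Since $|J|=\infty$, this is impossible for large $T$.
\end{proof}

\section{Sharpness of the assumptions}

Example~\ref{ex:three} satisfies Assumption~\ref{ass:cut}, so the hypothesis on $J$ in Theorem~\ref{th:main} cannot be replaced by connectivity of $\G_\infty$. Nor can Assumption~\ref{ass:cut} be dropped, even if every $\G(t)$ has a globally reachable node.

\begin{example}[Alternating leaders]\label{ex:four}
Let $N=4$ and $q(\xi)=\lfloor\xi+\frac12\rfloor$, and fix an integer $n\ge1$. Let $\varphi(t)\in[0,\frac14]$ be the distance from $t$ to $\frac12\integer$, and set
$$x(t)=\big(-\tfrac12,\ \varphi(t),\ n+\varphi(t),\ n+\tfrac12\big).$$
This function satisfies~\eqref{eq:dyn} with the following nonzero weights and vectors $z$:
\begin{align*}
\dot\varphi=1:&& a_{12}=a_{34}&=1,& a_{23}&=1/n,& z&=(0,0,n,n+1);\\
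\dot\varphi=-1:&& a_{21}=a_{43}&=1,& a_{32}&=1/n,& z&=(-1,0,n,n).
\end{align*}
At the switching times, use either set of weights. Every $\G(t)$ is a directed path through all four nodes, and $\G_\infty$ is strongly connected. Yet the solution does not converge, and $x_4-x_1=n+1$ at all times.\qed
\end{example}

Under Assumption~\ref{ass:cut}, such oscillations do not occur. Call two agents \emph{persistently linked} if they are linked in $\G(t)$ for a set of times of infinite measure. The endpoints of any edge of $\G_\infty$ are persistently linked. The relation need not be transitive, as Example~\ref{ex:three} shows.

\begin{proposition}[Convergence of the states]\label{prop:limit}
Under Assumption~\ref{ass:cut}, every solution has a limit $x^*$. If $i$ and $j$ are persistently linked, then $\K q(x_i^*)\cap\K q(x_j^*)\ne\emptyset$.
\end{proposition}

\begin{proof}
By~\eqref{eq:dyn} and~\eqref{eq:Wdot}, $|\dot x_k|\le-\kappa\dot W$ almost everywhere. Since $W\ge0$, each $\dot x_k$ is integrable, so $x^*$ exists. As $q$ is constant immediately to either side of $x_k^*$, we have $\K q(x_k(t))\subset\K q(x_k^*)$ for large $t$. If $\K q(x_i^*)$ and $\K q(x_j^*)$ were at a distance $d>0$, then~\eqref{eq:Wdot} would give $\dot W\le-\aLow d$ on a set of infinite measure. This contradicts $W\ge0$.
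\end{proof}

\begin{theorem}[Exact connectivity condition]\label{th:iff}
Under Assumption~\ref{ass:cut}, the following are equivalent:
\begin{enumerate}
\item every two agents are persistently linked;
\item for every quantizer, every solution reaches quantized consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and suppose that a solution does not reach quantized consensus. As in the proof of Theorem~\ref{th:main}, $m(t)<M(t)$ for all $t$. These functions are monotone and take finitely many values, so they equal constants $m<M$ from some time $t_0$ on. Let $\theta=\sup\{\xi:q(\xi)\le m\}$, which is finite because $M>m$. Then $y_1(t)<\theta$ for $t\ge t_0$, and $q=m$ on $(y_1(t_0),\theta)$.

We claim that one fixed agent $i$ satisfies $x_i(t)<\theta$ for all large $t$. If $\lim y_1<\theta$, take an agent with the smallest limit, using Proposition~\ref{prop:limit}. Otherwise $y_1(t)>y_1(t_0)$ from some time on. From then on, $z_k\ge m$ for all $k$, with equality when $x_k<\theta$. Hence $\dot x_k\ge0$ at almost every such time with $x_k<\theta$, and an agent in $[\theta,\infty)$ remains there. Since $y_1<\theta$ and there are finitely many agents, one of them stays below $\theta$. This proves the claim.

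It follows that $z_i\le m$ for almost every large $t$. Symmetrically, some fixed agent $j$ has $z_j\ge M$ for almost every large $t$. By (i) and~\eqref{eq:Wdot}, $\dot W\le-\aLow(M-m)$ on a set of infinite measure, which contradicts $W\ge0$.

Conversely, suppose that $i$ and $j$ are linked only on a set of times of measure $\mu<\infty$. Let $q=0$ on $(-\infty,0)$ and $q=1$ on $[0,\infty)$. We construct $z(t)\in[0,1]^I$ with $z_i=0$ and $z_j=1$, writing $v_k=\sum_la_{kl}(z_l-z_k)$.

When $i$ and $j$ are not linked, let $z$ be the indicator of the set of agents linked to $j$. Then $v=0$. When they are linked, start from the indicator of $\{j\}$ and repeat the simultaneous update
$$z_k\leftarrow z_k+\frac{v_k}{N\aUp},\qquad k\ne i,j.$$
This update preserves $[0,1]^I$ and the componentwise order, and its first step decreases no component. The iterates therefore increase to a vector $z$ for which $v_k=0$ when $k\ne i,j$.

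The resulting $z(t)$ is measurable, being a pointwise limit of measurable functions. Take $B>N\aUp\mu$, and let $x_i(0)=-B$, $x_j(0)=B$ and $x_k(0)=0$ for $k\ne i,j$. Set $x(t)=x(0)+\int_0^tv(s)\,ds$. Then $x_i<0<x_j$ at all times, and every other component stays at $0$. Thus $x$ satisfies~\eqref{eq:dyn}, while $\K q(x_i)=\{0\}$ and $\K q(x_j)=\{1\}$. So (ii) fails.
\end{proof}

\section{Uniform quantizers}

We now revisit the consequences drawn in~\cite[Section~4]{Frasca}. Throughout this section, $q(\xi)=\Delta\lfloor\xi/\Delta+\frac12\rfloor$ with $\Delta>0$. For $s\in\Delta\integer$, the condition $s\in\K q(\xi)$ means $|\xi-s|\le\Delta/2$.

\begin{corollary}[Uniform quantizers]\label{cor:uniform}
Let Assumption~\ref{ass:cut} hold and let $x$ be a solution.
\begin{enumerate}
\item If every two agents are persistently linked, there are $\Tcon\ge0$ and $q_\infty\in\Delta\integer$ such that $|x_i(t)-q_\infty|\le\Delta/2$ for all $i\in I$ and $t\ge\Tcon$.
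\item If $\G_\infty$ has a globally reachable node, then the limit $x^*$ satisfies $|x_i^*-x_j^*|\le(N-1)\Delta$ for all $i,j\in I$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{th:iff}. For (ii), Proposition~\ref{prop:limit} gives $|x_i^*-x_j^*|\le\Delta$ on each edge of $\G_\infty$. Any two nodes are joined by an undirected path of at most $N-1$ such edges.
\end{proof}

The bound in (ii) is attained. Activate the symmetric pairs $\{i,i+1\}$ one at a time, periodically. The constant state $x_i=(i-\frac12)\Delta$ is then a solution, with $z_i=z_{i+1}=i\Delta$ on the active pair.

\subsection{Average consensus}
Let $\xave=\frac1N\sum_ix_i(0)$. Once the connectivity hypothesis is corrected, the final interval is identified as in~\cite[Corollary~3]{Frasca}.

\begin{corollary}[Average-preserving dynamics]
Suppose that $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and almost every $t$, and that every two agents are persistently linked. Then the conclusion of Corollary~\ref{cor:uniform}(i) holds. If $\xave\notin\Delta(\integer+\frac12)$, then $q_\infty=q(\xave)$. Otherwise, $x_i(t)=\xave$ for all $i$ and all $t\ge\Tcon$.
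\end{corollary}

\begin{proof}
Summing the balance identity over $i\in U$ shows that the weights entering and leaving $U$ are equal, so Assumption~\ref{ass:cut} holds. By~\eqref{eq:dyn}, $\sum_i\dot x_i=0$ almost everywhere. For $t\ge\Tcon$, the states thus lie in $[q_\infty-\frac\Delta2,q_\infty+\frac\Delta2]$ and have mean $\xave$. If the mean is an interior point, then $q(\xave)=q_\infty$. If it is an endpoint, then all states equal it.
\end{proof}

\subsection{Convergence time}

\begin{proposition}[Estimate of $\Tcon$]
If a fixed node is globally reachable in $\G(t)$ for almost every $t$, then every solution satisfies~\eqref{eq:consensus} with
$$\Tcon\le\frac{4}{\aLow\Delta}\left(\frac{N\aUp}{\aLow}\right)^{N-1}Q,
\qquad Q=\max_{i,j\in I}|q(x_i(0))-q(x_j(0))|.$$
\end{proposition}

\begin{proof}
If $Q=0$, then $M(0)\le m(0)$ and we may take $\Tcon=0$. Otherwise $y_N(0)-y_1(0)<Q+\Delta\le2Q$, so~\eqref{eq:Wbounds} gives $W(0)<4\kappa^{N-1}Q$. Here $J$ has full measure and we may take $\delta=\Delta$. Hence~\eqref{eq:time} fails at $T=4\kappa^{N-1}Q/(\aLow\Delta)$, and $M\le m$ at some earlier time.
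\end{proof}

Since $N\kappa\ge4$, this implies the bound $N\kappa^NQ/(\aLow\Delta)$ stated in~\cite[Proposition~4]{Frasca} for time-invariant topologies.

\section{Summary and future work}

An agent on a discontinuity of the quantizer can present different values at different times without moving. For this reason, connectivity accumulated over time does not guarantee quantized consensus, even in symmetric networks. Under the cut condition, one Lyapunov inequality controls the differences $z_i-z_j$ within each instantaneous component, and it leads to the exact connectivity requirement.

Two questions are left open here.
\begin{enumerate}
\item Which networks guarantee quantized consensus when Assumption~\ref{ass:cut} is not imposed? By Example~\ref{ex:four}, a globally reachable node at each time is not sufficient.
\item Under Assumption~\ref{ass:cut}, can the convergence time be bounded in terms of the times at which pairs are linked? The proof of Theorem~\ref{th:iff} gives no such estimate.
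\end{enumerate}

\end{document}
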